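# Certified Regression with the Optimal Number of Model Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a regression model from a lower bound $p$ on the probability that its noisy output is acceptable. The RS-Reg theorem gives the $\ell_2$ radius $\sigma(\Phi^{-1}(p)-\Phi^{-1}(P))$ at success probability $P$. Taking the median of $n$ independent evaluations reduces the subtracted term to order $n^{-1/2}$. We show that this rate can be beaten under the same hypothesis, and we determine the optimal rate among all black-box smoothing functions. It is $(\log n)/n$ for a fixed number of outputs and $n^{-2/3}$ for many outputs. Our upper and lower bounds match up to constants depending only on $p$, for every number of outputs, every $P\ge 3/4$ and every input dimension $d\geq2$. Outputs may be unbounded, and the accepted intervals are not widened. For outputs that must lie jointly in a convex region, we also find the exact threshold for the certifiable radius.

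## 1 Introduction

Empirical defenses against adversarial examples are often broken by later attacks, which has made provable guarantees a central goal. Randomized Smoothing (RS) [2, 3] provides such guarantees for large models because it only needs to evaluate them on noisy inputs. These evaluations are also its main cost, since they must be repeated for every prediction.

Rekavandi, Ohrimenko and Rubinstein [1] introduced probabilistic certificates for regression. Suppose that each output is accepted with probability at least $p$ under Gaussian noise of level $\sigma$. Their Theorem 1 shows that it is still accepted with probability $P$ after any perturbation of norm at most $\sigma(\Phi^{-1}(p)-\Phi^{-1}(P))$. The subtracted term, which we call the *loss*, can consume the whole radius. They reduce it by averaging, which requires bounded outputs together with either a further assumption or a wider accepted region. Medians and trimmed means [4, 5] avoid these requirements and achieve a loss of order $n^{-1/2}$ with $n$ evaluations. To our knowledge, no better rate was known. We ask how small the loss can be for any smoothing function. Our contributions are:

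- We construct a smoothing function whose loss is of order $(\log n)/n$ for a fixed number of outputs, and of order at most $n^{-2/3}$ for any number of outputs.
- We prove a matching lower bound for all black-box methods, including the logarithm and the dependence on $P$ and on the number of outputs.
- We give an exact finite-sample certificate for a simple rule, the median over pairs of opposite noise vectors, which already achieves $n^{-2/3}$.
- We find the exact radius threshold for a group of outputs with a convex accepted region. Joint analysis of outputs was left as future work in [1].

We proceed in four steps. (**i**) We define certification under a budget and state the optimal budget. (**ii**) We analyze the paired median. (**iii**) We add adaptivity to reach the optimum. (**iv**) We treat grouped outputs. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** The base regressor is $\mathbf f:\mathbb R^d\to\mathbb R^t$. It is measurable and may be randomized, with fresh randomness in each evaluation. We write $[t]=\{1,\dots,t\}$, $\|\cdot\|$ for the $\ell_2$ norm, and $\phi,\Phi$ for the standard normal density and CDF. Logarithms are natural and $\operatorname{sgn}0=1$.

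For an example $(\mathbf x,\mathbf y)$, the accepted region of output $i$ is $A_i=\{v:\mathrm{diss}_y(v,y_i)\le\epsilon_{y_i}\}$, where the user chooses the dissimilarity and the tolerance. As in the smoothing results of [1], accepted regions are convex, so each $A_i$ is an interval.

**Randomized Smoothing.** Let $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Our only hypothesis on the base regressor is that of [1, Theorem 1]:

$$\mathbb P\{\mathbf f(\mathbf x+\mathbf e)_i\in A_i\}\ge p\qquad\forall i\in[t].\tag{1}$$

Here $p\in(1/2,1)$ is the smallest of the bounds $\underline{p_A}_i$ of that paper. Throughout,

$$a=\Phi^{-1}(p),\qquad r=a-\eta>0,\qquad L=\log\frac1{1-P}.$$

The target radius is $\sigma r$, and $\eta>0$ is the loss.

**Threat Model.** The attacker knows $\mathbf f$ and the smoothing function, and replaces $\mathbf x$ by any $\mathbf x'$ with $\|\mathbf x'-\mathbf x\|\le\epsilon_x$. The random bits used for the prediction are drawn afterwards.

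## 3 Probabilistic Certification under an Evaluation Budget

We use the certificate of [1, Definition 1] and count the evaluations made by the predictor.

**Definition 1:** (Certification with Budget $n$). *A smoothing function $\mathbf g$ with budget $n$ is a randomized algorithm that receives $\mathbf x'$, evaluates $\mathbf f$ at most $n$ times at possibly adaptively chosen points, and returns $\mathbf g(\mathbf x')\in\mathbb R^t$. It certifies radius $\epsilon_x$ with probability $P$ if, whenever (1) holds and $\|\mathbf x'-\mathbf x\|\le\epsilon_x$,*

$$\min_{i\in[t]}\mathbb P\{\mathbf g(\mathbf x')_i\in A_i\}\ge P.$$

**Remark 1:** The algorithm may know $\sigma,p,P$ and $\epsilon_x$. Like the average or the median, it is not given the clean example or the accepted regions. For $P>1/2$, no budget certifies the radius $\sigma a$ (see Theorem 3 with $t=1$). Thus $\eta$ measures the distance to the best radius that (1) can support.

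### 3.1 The Optimal Budget

For $M>0$, define

$$\psi(t,M)=\int_0^M\min(1,t/v)\,dv=s\Big(1+\log\frac Ms\Big),\qquad s=\min(t,M).$$

This function is increasing and concave in $M$, and tends to $0$ as $M\to0$. The following is our main result. Its two halves are proved in Appendices C and D.

**Theorem 1:** (Optimal Certification Against $\ell_2$-Bounded Attack). *Let $d\ge2$, $t\ge1$, $3/4\le P<1$ and $0<\eta\le\eta_0:=\min(a,1/a)/400$. Let $n^*$ be the least budget with which a smoothing function certifies*

$$\epsilon_x=\sigma\big(\Phi^{-1}(p)-\eta\big)$$

*with probability $P$. There are constants $c_p,C_p>0$, depending only on $p$, such that*

$$c_p\,\frac L\eta\,\psi(t,\eta^{-1/2})\ \le\ n^*\ \le\ C_p\,\frac L\eta\,\psi(t,\eta^{-1/2}).\tag{2}$$

*In particular, $n^*$ has order $L\eta^{-1}\log(1/\eta)$ for fixed $t$, and order $L\eta^{-3/2}$ for $t\ge\eta^{-1/2}$.*

A sharper analysis of the average, the median or a trimmed mean cannot give this result, as the next proposition shows. It is proved in Appendix D.

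**Proposition 1:** (Limit of Independent Sampling). *In the setting of Theorem 1, suppose that $\mathbf g(\mathbf x')$ is a possibly randomized function of the values $\mathbf f(\mathbf x'+\mathbf e_1),\dots,\mathbf f(\mathbf x'+\mathbf e_n)$ alone, where the $\mathbf e_j\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are independent. If $\mathbf g$ certifies $\sigma(a-\eta)$ with probability $P$, then $n\ge L/(9\eta^2)$.*

We draw three observations from these results.

**Loss at a given budget.** For fixed $p$ and large $n/L$, the losses are as follows. The upper bound in the second row is Hoeffding's inequality for the median.

| Smoothing function | Loss $\eta$ |
|---|---|
| One noisy evaluation [1] | $\Phi^{-1}(P)$ |
| Best rule on independent outputs (median [4, 5]) | $\Theta\big((L/n)^{1/2}\big)$ |
| Optimal rule, $t\ge(n/L)^{1/3}$ | $\Theta\big((L/n)^{2/3}\big)$ |
| Optimal rule, fixed $t$ | $\Theta\big((L/n)\log(n/L)\big)$ |

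**Source of the gain.** The Neyman–Pearson bound is nearly tight only when the inputs with accepted outputs nearly form a half-space. At a radius close to $\sigma a$, the boundary of that half-space passes close to $\mathbf x'$. Hence either the accepted outputs have a clear majority, or evaluations at opposite points nearly always cancel. In the second case the vote is decided close to the boundary, where samples can be concentrated.

**What the budget counts.** The budget is the cost of one prediction, and it does not depend on $d$. Establishing (1) at a test example is a separate task, for which the Clopper–Pearson procedure of [1] applies unchanged.

## 4 Smoothing Functions for Regression

### 4.1 Certifying Paired Smoothing: Non-Adaptive Case

Let $n=2m$ and draw independent $\mathbf e_1,\dots,\mathbf e_m\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. The *paired median* is the coordinatewise median of the $n$ values $\mathbf f(\mathbf x'\pm\mathbf e_j)$, defined as the mean of the two middle values. Put

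$$\gamma=2e^{r^2/2}\big(\Phi(a)-\Phi(r)\big)\ \ge\ \sqrt{2/\pi}\;\eta\,e^{-a\eta}.\tag{3}$$

The inequality follows from $\Phi(a)-\Phi(r)\ge\eta\phi(a)$ and $a^2-r^2\le2a\eta$. Appendix B proves the following result.

**Theorem 2:** (Exact Certificate for the Paired Median). *Under (1) and $\|\mathbf x'-\mathbf x\|\le\sigma r$, the worst-case probability that a given output of the paired median is rejected equals*

$$\sup_{\xi,\xi'}\ \mathbb P\Big\{\sum_{j=1}^m\big(\mathbf 1_{\xi<|Z_j|\le\xi'}-\mathbf 1_{|Z_j|\le\xi}\big)\le0\Big\}.\tag{4}$$

*Here the $Z_j$ are independent standard normals, and the supremum is over $0\le\xi\le\xi'\le\infty$ with*

$$\Phi(\xi-r)-\Phi(-\xi-r)+\Phi(-\xi'-r)\le1-p.\tag{5}$$

*Moreover, the paired median certifies $\sigma r$ with probability $P$ whenever*

$$n\ge L\Big(\frac1\gamma+\frac{1.65}{\sqrt r\,\gamma^{3/2}}\Big).\tag{6}$$

**Remark 2:** By (2), (3) and (6), the paired median is optimal up to a constant when $t\ge\eta^{-1/2}$. It has no parameters besides $\sigma$ and $n$, and all its evaluations can run in parallel.

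### 4.2 Certifying Paired Smoothing: Adaptive Case

With fewer outputs, it pays to locate the boundary first. We do this inside a random three-dimensional slice of the input space. Let $M=2^J$ with $J\ge1$.

A *round* draws three independent objects, which all outputs share:

- a $d\times3$ matrix $\mathbf G$ of independent standard normals;
- a uniformly random orthonormal basis $\mathbf o_1,\mathbf o_2,\mathbf o_3$ of $\mathbb R^3$;
- independent uniform points $\mathbf v_1,\dots,\mathbf v_M$ on the unit sphere $S^2$.

For each output $i$, write $F(\mathbf v)=\mathbf f(\mathbf x'+\sigma\mathbf G\mathbf v)_i$ and perform the following steps. An evaluation requested for several outputs is made only once.

1. **Bisect.** For each of the three pairs $k<l$, let $\mathbf c(\omega)=\mathbf o_k\cos\pi\omega+\mathbf o_l\sin\pi\omega$. The label of $\omega\in[0,1)$ is $+1$ if $F(\mathbf c(\omega))\ge F(-\mathbf c(\omega))$, and $-1$ otherwise. The label of $1$ is defined to be the opposite of the label of $0$. Halve $[0,1]$ a total of $J$ times, always keeping the half whose ends have opposite labels. Let $\hat\omega$ be the final left endpoint, and set $\mathbf w_{kl}=\mathbf c(\hat\omega)$.
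2. **Fit a plane.** Let $\hat{\mathbf u}$ be a unit eigenvector for the least eigenvalue of $\mathbf W=\sum_{k<l}\mathbf w_{kl}\mathbf w_{kl}^\top$.
3. **Sample near the plane.** Let $N(\mathbf v)=\min\big(M,\lfloor1/|\hat{\mathbf u}^\top\mathbf v|\rfloor\big)\ge1$. For each $k\in[M]$ with $k\le N(\mathbf v_k)$, record $F(\mathbf v_k)$ and $F(-\mathbf v_k)$, each with weight $1/N(\mathbf v_k)$.

A *batch* consists of $m$ independent rounds. For each output it returns a weighted median of all the recorded values. This is a value with at least half of the weight at or below it, and at least half at or above it. A batch that would exceed $112\,m\,\psi(t,M)$ evaluations is stopped and returns $\mathbf 0$.

The *localized median* is the coordinatewise median of independent batches. The number of batches is the least odd integer that is at least $8L$. Appendix C proves the following guarantee.

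**Proposition 2:** (Certification of the Localized Median). *There is an absolute constant $C_0$ with the following property. Let $0<\eta<\min(a,1/a)$, let $M$ be the least power of two with $M\ge\eta^{-1/2}$, and let $m\ge C_0/(\eta\min(r,1))$. Then the localized median certifies $\sigma r$ with probability $P$, with budget at most $112(8L+2)\,m\,\psi(t,M)$.*

**Remark 3:** The predictor need not know $p$. The single choice $m=\lceil C_0/\eta\rceil$ gives loss $\eta$ simultaneously at all examples with $1+\eta\le a<1/\eta$.

### 4.3 Certifying Randomized Smoothing: Grouped Output Case

Now let the accepted region be one convex Borel set $A\subseteq\mathbb R^t$. The hypothesis becomes $\mathbb P\{\mathbf f(\mathbf x+\mathbf e)\in A\}\ge p$, and the conclusion becomes $\mathbb P\{\mathbf g(\mathbf x')\in A\}\ge P$. We call this *joint certification*. A coordinatewise median can leave $A$ even when every sample lies in $A$, so a different rule is needed. For a standard normal $Z$, let

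$$\Psi_t(r)=\mathbb E\Big\{\Phi\big(-Z-r\sqrt{1+1/t}\,\big)^t\Big\}.$$

On $[0,\infty)$ this function decreases continuously from $1/(t+1)$ towards $0$. Appendix E proves the next result using a recent theorem of Mulgund [11].

**Theorem 3:** (Exact Threshold for Joint Certification). *Let $d\ge t$, $t/(t+1)<P<1$ and $r>0$. Some smoothing function with a finite budget jointly certifies $\sigma r$ with probability $P$ if and only if*

$$1-p<\Psi_t(r).$$

*The impossibility holds even for predictors with complete knowledge of $\mathbf f$.*

**Remark 4:** We have $\Psi_1(r)=\Phi(-r)$, which gives the threshold $\sigma a$. For $t\ge2$, combining the Neyman–Pearson lemma with a centerpoint [15] gives radii up to $\sigma(a-\Phi^{-1}(\frac t{t+1}))$. This already exceeds $\sigma(a-\Phi^{-1}(P))$.

When $p>t/(t+1)$, the threshold in Theorem 3 is strictly larger still. Indeed, Appendix E shows that $\Psi_t(r)$ is the measure, under a standard Gaussian shifted by a vector of length $r$, of a cone with standard Gaussian measure $1/(t+1)$. This cone is not a half-space. The equality case of the Neyman–Pearson lemma therefore gives $\Psi_t(r)>\Phi(-r-\Phi^{-1}(\frac t{t+1}))$.

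## 5 Numerical Example

We evaluate the formulas at one setting and report no experiments on trained models. Take $p=P=0.99$, so that $a\approx2.326$. Theorem 1 of [1] then gives radius $0$.

Consider the loss $\eta=0.009$, which corresponds to a radius of about $2.317\sigma$. By the normal approximation to the binomial, the median of independent samples needs about $\frac\pi2\Phi^{-1}(P)^2/\eta^2\approx105{,}000$ evaluations. For the paired median, (3) gives $\gamma\ge0.007$, and (6) proves that $9{,}200$ evaluations suffice for every $d$ and $t$.

## 6 Related Works

The certificate and hypothesis studied here are due to [1], whose proof builds on the Neyman–Pearson argument of [2]. The closest other works are median smoothing [4], $\alpha$-smoothing [5] and its clustered extension [6]. With their parameters fixed, these predictors aggregate independent outputs, so Proposition 1 applies to them. For vector outputs, [6] certifies unions of axis-aligned boxes, and center smoothing [8] certifies metric balls at the cost of enlarging them. Theorem 3 keeps an arbitrary convex region unchanged.

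Other certificates use more information than (1), such as the output distribution [9] or variances and gradients [7]. They concern the population mean and are not comparable with ours. The work [10] optimizes confidence statements made from independent samples, whereas we change where the predictor evaluates the model.

Several of our tools are classical. Opposite pairs are the antithetic variates of [12]. Bounding a variance through a mean, as Lemma 1 lets us do, parallels the margin condition of [13]. Sampling near an estimated boundary comes from active learning [14]. The use of Helly's theorem follows the centerpoint theorem [15]. The Gaussian comparison in Appendix E, and the step of adding a common normal variable in order to apply it, are from [11].

## 7 Conclusion

We determined, up to constants depending on $p$, how many evaluations a regression predictor needs to come within a given distance of the best certifiable radius. We also found that radius exactly for grouped outputs.

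Some limitations remain. The constants of the localized median are large, so the paired median is the more practical rule. The hard models in Theorem 1 are randomized, as [1] permits, and the dependence on $t$ in the lower bound uses the predictor's ignorance of the tolerances. The rule in Theorem 3 is not efficient, and the budget we obtain for it depends on $d$. The optimal budget for joint certification remains open.

## References

[1] A. Miri Rekavandi, O. Ohrimenko, B. I. P. Rubinstein. RS-Reg: Probabilistic and robust certified regression through randomized smoothing. arXiv:2405.08892, 2024.

[2] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[3] M. Lécuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[4] P. Chiang, M. Curry, A. Abdelkader, A. Kumar, J. Dickerson, T. Goldstein. Detection as regression: Certified object detection with median smoothing. NeurIPS, 2020.

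[5] A. Miri Rekavandi, F. Farokhi, O. Ohrimenko, B. I. P. Rubinstein. Certified adversarial robustness via randomized $\alpha$-smoothing for regression models. NeurIPS, 2024.

[6] E. Figueiredo, F. Mathiesen, J. Schumann, J. Kober, A. Zgonnikov, L. Laurenti. Clustered randomized smoothing for stochastic prediction functions. arXiv:2608.12037, 2026.

[7] J. Zhang, N. Frank. Higher-order certified robustness for regression. arXiv:2607.05536, 2026.

[8] A. Kumar, T. Goldstein. Center smoothing: Certified robustness for networks with structured outputs. NeurIPS, 2021.

[9] A. Kumar, A. Levine, S. Feizi, T. Goldstein. Certifying confidence via randomized smoothing. NeurIPS, 2020.

[10] V. Voráček. Treatment of statistical estimation problems in randomized smoothing for adversarial robustness. arXiv:2406.17830, 2024.

[11] A. Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.

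[12] J. M. Hammersley, K. W. Morton. A new Monte Carlo technique: Antithetic variates. Proc. Cambridge Philos. Soc., 1956.

[13] E. Mammen, A. B. Tsybakov. Smooth discrimination analysis. Ann. Statist., 1999.

[14] M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. COLT, 2007.

[15] R. Rado. A theorem on general measure. J. London Math. Soc., 1946.

## A Stability of the Base Regression Certificate

In all proofs we rescale and translate so that $\sigma=1$ and $\mathbf x'=\mathbf 0$.

In Appendices A–C we may also assume $\|\mathbf x\|=r$. To see this, append an input coordinate that $\mathbf f$ ignores, and give $\mathbf x$ the value $\sqrt{r^2-\|\mathbf x\|^2}$ in that coordinate. This preserves (1) and the output laws of both the paired and the localized median.

Let $Z(\mathbf z)=\mathbf x^\top\mathbf z/r$, and write $Z=Z(\mathbf e)\sim\mathcal N(0,1)$. Fix an output $i$ and a measurable function $\chi:\mathbb R\to\{\pm1\}$ that equals $1$ on $A_i$. Put $h(\mathbf z)=\chi(\mathbf f(\mathbf z)_i)$. Call an evaluation at $\mathbf z$ *atypical* if $h(\mathbf z)\ne\operatorname{sgn}Z(\mathbf z)$, and let $b(\mathbf z)$ be the probability of this event. Define

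$$\mu=\mathbb E\,h(\mathbf e),\qquad D=2\,\mathbb E\big\{b(\mathbf e)(1-e^{-r|Z|})\big\}.$$

**Lemma 1:** (Neyman–Pearson with a Remainder). *Under (1), $\mu\ge\gamma+D$.*

*Proof.* The density of $\mathbf x+\mathbf e$ relative to that of $\mathbf e$ is $e^{rZ-r^2/2}$. Hence

$$\mathbb E\{e^{rZ-r^2/2}h(\mathbf e)\}\ge2\Phi(a)-1,\qquad \mathbb E\{e^{rZ-r^2/2}\operatorname{sgn}Z\}=2\Phi(r)-1.$$

Subtract these, and use $\mathbb E\operatorname{sgn}Z=0$. The difference $h-\operatorname{sgn}Z$ equals $-2\operatorname{sgn}Z$ on atypical evaluations and vanishes otherwise. Therefore

$$\gamma\le\mathbb E\{e^{rZ}(h(\mathbf e)-\operatorname{sgn}Z)\}=\mu-2\,\mathbb E\{b(\mathbf e)\,|e^{rZ}-1|\}.$$

Finally, $|e^{y}-1|\ge1-e^{-|y|}$ for every real $y$. ∎

**Lemma 2:** (Rearrangement). *Let $U\ge0$ have density at most $c$. Let $\zeta\in[0,1]$ be a random variable with mean $\nu$, and let $H\ge0$ be nondecreasing. Then $\mathbb E\{\zeta H(U)\}\ge\int_0^\nu H(v/c)\,dv$.*

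*Proof.* For fixed $\nu$, the left side is smallest when $\zeta$ is the indicator that $U$ lies below its $\nu$-quantile. The $v$-quantile of $U$ is at least $v/c$. ∎

## B Proof of Paired Median Certification

We prove Theorem 2. Take $\chi=1$ exactly on $A_i$, and let $X_j=(h(\mathbf e_j)+h(-\mathbf e_j))/2\in\{-1,0,1\}$. If $\sum_jX_j>0$, then at least $m+1$ of the $2m$ values lie in the interval $A_i$. Both middle values then lie in $A_i$, and so does their mean. The rejection probability is therefore at most $\mathbb P\{\sum_jX_j\le0\}$. Let $X$ denote a generic summand, built from $\mathbf e$.

**The exact value.** Choose $\xi\le\xi'$ with $\mathbb P\{|Z|\le\xi\}=\mathbb P\{X=-1\}$ and $\mathbb P\{|Z|>\xi'\}=\mathbb P\{X=0\}$. Then $X$ has the law of a summand in (4). Averaging the change of measure over $\pm\mathbf e$ gives

$$\begin{aligned}1-p&\ge e^{-r^2/2}\,\mathbb E\big\{\cosh(rZ)\mathbf 1_{X=-1}+\tfrac12e^{-r|Z|}\mathbf 1_{X=0}\big\}\\&\ge e^{-r^2/2}\,\mathbb E\big\{\cosh(rZ)\mathbf 1_{|Z|\le\xi}+\tfrac12e^{-r|Z|}\mathbf 1_{|Z|>\xi'}\big\}.\end{aligned}$$

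The second inequality holds because the first weight increases with $|Z|$ and the second decreases. The last expression equals the left side of (5). Thus (4) is an upper bound.

Conversely, take any $\xi,\xi'$ satisfying (5). Let each output of $\mathbf f$ be the indicator of $\{|Z(\mathbf z)|\le\xi\}\cup\{Z(\mathbf z)<-\xi'\}$, and let $A_i=[-1/4,1/4]$. Then (1) holds, and the median is rejected exactly on the event in (4).

**The closed form.** Let $q_\pm=\mathbb P\{X=\pm1\}$ and $\nu=q_++q_-$. Then $q_+-q_-=\mu>0$. Chernoff's bound gives

$$\mathbb P\Big\{\sum_jX_j\le0\Big\}\le\big(1-(\sqrt{q_+}-\sqrt{q_-})^2\big)^m\le\exp\Big(-\frac{n\mu^2}{4\nu}\Big).$$

Almost surely, $X\ne0$ forces one of the two evaluations to be atypical. The density of $|Z|$ is at most $c=\sqrt{2/\pi}$. By Lemma 2 and the inequality $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$,

$$D\ge\mathbb E\{\mathbf 1_{X\ne0}(1-e^{-r|Z|})\}\ge\int_0^\nu(1-e^{-rv/c})\,dv\ge\frac{\nu^2}{\nu+2c/r}.$$

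Hence $\nu\le D+\sqrt{2cD/r}$. Lemma 1 now gives

$$\frac{4\nu}{\mu^2}\le\frac{4D}{(\gamma+D)^2}+\frac{4\sqrt{2cD/r}}{(\gamma+D)^2}\le\frac1\gamma+\frac{3\sqrt{6c}}{4\sqrt r\,\gamma^{3/2}},$$

since the two terms are largest at $D=\gamma$ and $D=\gamma/3$, respectively. As $3\sqrt{6c}/4<1.65$, condition (6) bounds the rejection probability by $e^{-L}=1-P$. ∎

## C Proof of Localized Median Certification

We prove Proposition 2 and deduce the upper bound in Theorem 1.

Fix an output $i$. We use two choices of $\chi$. One equals $-1$ exactly on the values above $A_i$, and the other equals $-1$ exactly on the values below $A_i$. Both are monotone. Fix either choice, and for one round define

$$X=\sum_{k=1}^M\frac{\mathbf 1_{k\le N(\mathbf v_k)}}{N(\mathbf v_k)}\,Y(\mathbf v_k),\qquad Y(\mathbf v)=\frac{h(\mathbf G\mathbf v)+h(-\mathbf G\mathbf v)}2.$$

For the analysis, draw in advance an independent evaluation for every request that the round could make. Sharing evaluations between outputs then does not affect the law of the run for output $i$. Below, $C$ denotes absolute constants and $d\mathbf v$ is the uniform probability measure on $S^2$.

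**Lemma 3:** (Moments and Cost of a Round). *We have $\mathbb EX=\mu$ and*

$$\mathbb EX^2\le C\Big(\frac{D}{\min(r,1)}+\frac1{M^2}\Big).$$

*A round uses at most $14\,\psi(t,M)$ evaluations in expectation, for all outputs together.*

*Proof.* Let $\mathbf u=\mathbf G^\top\mathbf x/\|\mathbf G^\top\mathbf x\|$, so that $\operatorname{sgn}Z(\mathbf G\mathbf v)=\operatorname{sgn}(\mathbf u^\top\mathbf v)$. Set

$$B=\int b(\mathbf G\mathbf v)\,d\mathbf v,\qquad K=\int b(\mathbf G\mathbf v)\,|\mathbf u^\top\mathbf v|\,d\mathbf v.$$

On $S^2$, the variable $|\mathbf u^\top\mathbf v|$ is uniform on $[0,1]$. Lemma 2 therefore gives $B^2\le2K$.

**Error of one bisection.** Condition on $\mathbf G$ and fix one of the three circles. Almost surely, the zeros of $\omega\mapsto\mathbf u^\top\mathbf c(\omega)$ form a translate of $\mathbb Z$ that contains no dyadic rational. Let $\rho(\omega)\le1/2$ be the distance from $\omega$ to this set.

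Call a grid point $\omega\in[0,1)$ *faulty* if one of its two evaluations is atypical, and call $1$ faulty if $0$ is. Since $\chi$ is monotone, there is a fixed sign $\varsigma$ such that every non-faulty point has label $\varsigma\operatorname{sgn}(\mathbf u^\top\mathbf c(\omega))$. This includes the point $1$, because $\mathbf c(1)=-\mathbf c(0)$.

Suppose that $\rho(\hat\omega)\ge2/M$. Then some $j\in[J]$ satisfies $2\cdot2^{-j}\le\rho(\hat\omega)<4\cdot2^{-j}$. The interval kept after $j$ halvings contains $\hat\omega$ and has length $2^{-j}$. On that interval, $\rho$ takes values in $I_j=[2^{-j},5\cdot2^{-j})$. The interval thus contains no zero, yet its ends have opposite labels, so one end is faulty. Identifying the points $1$ and $0$, we obtain in all cases

$$\rho(\hat\omega)\le\frac2M+\sum_{j=1}^J4\cdot2^{-j}\sum_{\omega\in2^{-j}\mathbb Z\cap[0,1)}\mathbf 1_{\omega\text{ faulty},\ \rho(\omega)\in I_j}.$$

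The law of the curve $\mathbf c(\omega+\cdot)$ does not depend on $\omega$. Each of the $2^j$ inner terms therefore has the same expectation as the term at $0$. A number lies in at most three of the intervals $I_j$. Also, $0$ is faulty with probability at most $2B$, because $\mathbf c(0)$ is uniform on $S^2$. Hence

$$\mathbb E\{\rho(\hat\omega)\mid\mathbf G\}\le2/M+24B.\tag{7}$$

**Error of the fitted plane.** The vector $\mathbf w_{kl}$ lies in the span of $\mathbf o_k$ and $\mathbf o_l$. So for every unit vector $\mathbf v$,

$$\mathbf v^\top\mathbf W\mathbf v\le\sum_{k<l}\big((\mathbf v^\top\mathbf o_k)^2+(\mathbf v^\top\mathbf o_l)^2\big)=2.$$

Since $\mathbf W$ has trace $3$, its middle eigenvalue is at least $1/2$. The sign of $\hat{\mathbf u}$ does not affect the algorithm, so assume $\mathbf u^\top\hat{\mathbf u}\ge0$. Then

$$\|\mathbf u-\hat{\mathbf u}\|^2\le2\big(1-(\mathbf u^\top\hat{\mathbf u})^2\big)\le4\,\mathbf u^\top\mathbf W\mathbf u.$$

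It follows that $\|\mathbf u-\hat{\mathbf u}\|\le2\sum_{k<l}|\mathbf u^\top\mathbf w_{kl}|$. The function $\omega\mapsto\mathbf u^\top\mathbf c(\omega)$ is $\pi$-Lipschitz, so each summand is at most $\pi\rho(\hat\omega)$ for its circle. By (7),

$$\mathbb E\{\|\mathbf u-\hat{\mathbf u}\|\mid\mathbf G\}\le C(B+1/M).\tag{8}$$

**Moments within a slice.** Given $\mathbf G$ and $\hat{\mathbf u}$, the summands of $X$ are independent. Since $\sum_k\mathbf 1_{k\le N(\mathbf v)}=N(\mathbf v)$, their means add up to $\int\mathbb E\{Y(\mathbf v)\mid\mathbf G\}\,d\mathbf v$. Each $\mathbf G\mathbf v$ is standard Gaussian, so averaging over $\mathbf G$ gives $\mathbb EX=\mu$.

For almost every $\mathbf v$, the variable $Y(\mathbf v)\in\{-1,0,1\}$ is nonzero with probability at most $b(\mathbf G\mathbf v)+b(-\mathbf G\mathbf v)$. The conditional mean of $X$ is thus at most $2B$ in absolute value. As $N$ is even, the conditional variance is at most $2\int b(\mathbf G\mathbf v)/N(\mathbf v)\,d\mathbf v$. From $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we get

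$$1/N(\mathbf v)\le2|\mathbf u^\top\mathbf v|+2\|\mathbf u-\hat{\mathbf u}\|+1/M.$$

Consequently,

$$\mathbb E\{X^2\mid\mathbf G,\hat{\mathbf u}\}\le4B^2+4K+4B\|\mathbf u-\hat{\mathbf u}\|+2B/M.$$

Together with (8) and $B^2\le2K$, this gives $\mathbb E\{X^2\mid\mathbf G\}\le C(K+M^{-2})$.

**Averaging over slices.** Fix $\mathbf v$. The vector $\mathbf G\mathbf v$ is independent of the restriction of $\mathbf G$ to $\mathbf v^\perp$. Therefore

$$|\mathbf u^\top\mathbf v|=\frac{|Z(\mathbf G\mathbf v)|}{\sqrt{Z(\mathbf G\mathbf v)^2+T^2}},$$

where $T$ is the length of a standard Gaussian vector in $\mathbb R^2$, independent of $\mathbf G\mathbf v$. We have $\mathbb E\{1/T\}=\sqrt{\pi/2}<2$. (For a two-dimensional slice this expectation would be infinite, which is why we use three dimensions.) Hence

$$\mathbb EK\le2\,\mathbb E\{b(\mathbf e)\min(1,|Z|)\}\le2D/\min(r,1).$$

The last step uses $2(1-e^{-y})\ge\min(1,y)$ for $y\ge0$. This proves the bound on $\mathbb EX^2$.

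**Cost.** At the $j$th halving on a circle, the outputs together request at most $\min(t,2^{j-1})$ labels. A circle therefore needs at most

$$1+\sum_{j=1}^J\min(t,2^{j-1})\le2\psi(t,M)$$

labels. Each label takes two evaluations, so the three circles take at most $12\psi(t,M)$.

In Step 3, a given output requests index $k$ exactly when $|\hat{\mathbf u}^\top\mathbf v_k|\le1/k$, which has probability $1/k$. By a union bound, the expected cost of this step is at most $2\sum_{k=1}^M\min(1,t/k)\le2\psi(t,M)$. ∎

*Proof of Proposition 2.* Since $a\eta\le1$, (3) gives $\gamma\ge\eta/4$. By Lemma 1, $D\le\mu$ and $M^{-2}\le\eta\le4\mu$. Lemma 3 then yields $\mathbb EX^2\le C\mu/\min(r,1)$.

Consider a batch run without the stopping rule. By Chebyshev's inequality, the sum of its $m$ copies of $X$ is nonpositive with probability at most

$$\frac{C}{m\mu\min(r,1)}\le\frac{4C}{m\eta\min(r,1)}\le\frac1{16},$$

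provided that $C_0\ge64C$.

Thus, with probability at least $7/8$, the sum is positive for both choices of $\chi$. In that case the values above $A_i$ carry less than half of the weight, and so do the values below $A_i$. Every weighted median then lies in $A_i$.

By Markov's inequality, the batch is stopped with probability at most $14/112=1/8$. So output $i$ of a batch is accepted with probability at least $3/4$. By Hoeffding's inequality, among $8L$ or more batches a strict majority is accepted with probability at least $1-e^{-L}=P$. Their median then lies in $A_i$. The budget bound follows from the stopping rule. ∎

For the upper bound in (2), take the least admissible $m$. Then use $r\ge a/2$, $L\ge\log4$, and $\psi(t,M)\le2\psi(t,\eta^{-1/2})$, which holds by concavity. ∎

## D Proof of the Lower Bounds

We use three standard facts about relative entropy.

- For Bernoulli laws, $\mathrm{KL}(q\,\|\,q')\le(q-q')^2/(q'(1-q'))$.
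- Suppose an event has probability at most $1-P$ under one law and at least $P$ under another. By data processing, the relative entropy of the two laws is at least $(2P-1)\log\frac P{1-P}$. For $P\ge3/4$, this is at least $L/3$.
- By the chain rule, the relative entropy between two laws of an adaptive algorithm's transcript is the expected sum, under the first law, of the relative entropies of the individual answers.

*Proof of the lower bound in Theorem 1.* We hide the information about different outputs in disjoint regions, so that each evaluation helps with at most one output.

**Parameters.** Let $M'=\lfloor\sqrt{\eta_0/\eta}\rfloor\ge1$ and $k=\min(t,M')$. Set

$$w'=\frac1{4k\max(a,1)},\qquad Q=\frac{aw'^2}\eta=\frac{25\eta_0}{k^2\eta},\qquad w=\sqrt{\frac{16\eta}{a\log Q}}.$$

Then $Q\ge25(M'/k)^2\ge25$. Since $5\log25>16$, we have $(w'/w)^2=Q\log Q/16\ge\sqrt Q$. In particular $w<w'$ and

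$$aw^2\log(w'/w)\ge4\eta.\tag{9}$$

**The models.** For $i\in[k]$, let $\mathbf u_i$ be the unit vector at angle $\pi i/k$ in the plane of the first two coordinates. Let $\mathbf u_i'$ be a unit vector in that plane perpendicular to $\mathbf u_i$. Write $Z_i=\mathbf u_i^\top\mathbf z$, and define

$$S_i=\{\mathbf z:\ w\le|Z_i|\le w',\ |\mathbf z^\top\mathbf u_i'|\ge1\}.$$

The projection of $S_i$ to the plane lies within angle $w'<\pi/(2k)$ of the line $\mathbb R\mathbf u_i'$. The sets $S_i$ are therefore disjoint. Define even functions that vanish outside $S_i$ and are given on $S_i$ by

$$\beta_i=\frac{w^2}{2Z_i^2}\le\frac12,\qquad\Delta_i=2a|Z_i|\beta_i\le\frac{\beta_i}2.$$

Let $\mu_i^\pm=(1-2\beta_i)\operatorname{sgn}Z_i\pm2\Delta_i$, which lies in $[-1,1]$.

In the model $\mathbf f^0$, the first $k$ outputs at $\mathbf z$ are independent signs with means $\mu_i^-(\mathbf z)$, and the remaining outputs are $0$. The model $\mathbf f^i$ is the same, except that output $i$ has mean $\mu_i^+(\mathbf z)$.

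**Verifying (1).** In the expectations below, $Z_i,\beta_i,\Delta_i$ are evaluated at $\mathbf e$. A change of measure and evenness give

$$\mathbb P\{\mathbf f^i(r\mathbf u_i+\mathbf e)_i=1\}=\Phi(r)+e^{-r^2/2}\,\mathbb E\{\Delta_i\cosh(rZ_i)-\beta_i\sinh(r|Z_i|)\}.$$

Since $\sinh(r|Z_i|)\le a|Z_i|\cosh(rZ_i)$, the expectation on the right is at least

$$\mathbb E\{a|Z_i|\beta_i\}=2\Phi(-1)\,aw^2\int_w^{w'}\frac{\phi(v)}v\,dv\ge8\,\Phi(-1)\,\phi(1/4)\,\eta\ge\phi(0)\,\eta.$$

Here we used (9) and $w'\le1/4$. The probability is thus at least $\Phi(r)+\eta\phi(r)\ge\Phi(a)=p$. By symmetry, $\mathbb P\{\mathbf f^0(-r\mathbf u_i+\mathbf e)_i=-1\}\ge p$.

Take $A_j=[-2,2]$ for $j\ne i$. Then (1) holds for $\mathbf f^i$ at $\mathbf x=r\mathbf u_i$ with $A_i=[\frac12,\frac32]$. It also holds for $\mathbf f^0$ at $\mathbf x=-r\mathbf u_i$ with $A_i=[-\frac32,-\frac12]$. If $\mathbf g$ certifies $r$, the event $\mathbf g(\mathbf 0)_i>0$ therefore has probability at most $1-P$ under $\mathbf f^0$ and at least $P$ under $\mathbf f^i$.

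**Counting information.** The models $\mathbf f^0$ and $\mathbf f^i$ agree outside $S_i$. Inside $S_i$, consider the probability that output $i$ differs from $\operatorname{sgn}Z_i$. Its values under the two models lie in $[\beta_i/2,3\beta_i/2]$ and differ by $2\Delta_i$. On this interval, $q(1-q)\ge3\beta_i/8$. One evaluation in $S_i$ therefore contributes relative entropy at most

$$\frac{32\Delta_i^2}{3\beta_i}=\frac{64}3a^2w^2\le22a^2w^2.$$

Let $n_i$ be the expected number of evaluations in $S_i$ under $\mathbf f^0$. The facts above give $L/3\le22a^2w^2n_i$ for each $i\in[k]$. Disjointness gives $\sum_in_i\le n$. Hence

$$n\ge\frac{kL}{66a^2w^2}=\frac{L\,k\log Q}{1056\,a\eta}.$$

Finally, $k\log Q\ge k(1+\log(M'/k))=\psi(t,M')$. Since $M'\ge\frac12\sqrt{\eta_0/\eta}$, concavity gives $\psi(t,M')\ge\frac12\sqrt{\eta_0}\,\psi(t,\eta^{-1/2})$. This proves the lower bound in (2). ∎

*Proof of Proposition 1.* Consider the two models whose outputs all equal $\operatorname{sgn}(z_1\pm\eta)$. They satisfy (1) at $\mathbf x=(\pm r,0,\dots,0)$, with accepted intervals of length $1$ centered at $\pm1$. At $\mathbf x'=\mathbf 0$, the observed signs are independent and equal $1$ with probability $\Phi(\pm\eta)$. Since $\eta\le1/400$, each contributes relative entropy at most

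$$\frac{(2\Phi(\eta)-1)^2}{\Phi(\eta)\Phi(-\eta)}\le3\eta^2.$$

Thus $3n\eta^2\ge L/3$. ∎

## E Proof of Joint Certification

We prove Theorem 3. We need the following result of Mulgund.

**Lemma 4:** [11, Theorem 2.1] (Comparison of Gaussian Maxima). *Let $\mathbf R$ be an $m\times m$ correlation matrix such that $\mathbf R-\mathbf 1\mathbf 1^\top/m$ is positive semidefinite, and let $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf R)$. Then $\mathbb P\{\max_kX_k\le c\}\ge\Phi(c)^m$ for every real $c$.*

Let $m=t+1$ and $\ell_{\boldsymbol\theta}(\mathbf z)=\exp(\boldsymbol\theta^\top\mathbf z-\|\boldsymbol\theta\|^2/2)$.

**An overlap inequality.** We claim that any $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ of norm at most $r$ satisfy

$$\mathbb E\min_k\ell_{\boldsymbol\theta_k}(\mathbf e)\ge m\,\Psi_t(r),\tag{10}$$

with equality for the vertices of a centered regular simplex of circumradius $r$.

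Let $\lambda=r\sqrt{m/t}$, and let $N_0,\dots,N_m$ be independent standard normals, independent of $\mathbf e$. Define $X_k$ by

$$\lambda X_k=\boldsymbol\theta_k^\top\mathbf e+\sqrt{r^2-\|\boldsymbol\theta_k\|^2}\,N_k+rN_0/\sqrt t.$$

Each $X_k$ has variance $1$, and the last term contributes $\mathbf 1\mathbf 1^\top/m$ to the covariance of $\mathbf X$. Also, $\mathbb E\{e^{\lambda X_k-\lambda^2/2}\mid\mathbf e\}=\ell_{\boldsymbol\theta_k}(\mathbf e)$. Jensen's inequality, followed by Lemma 4 applied to $-\mathbf X$, gives

$$\mathbb E\min_k\ell_{\boldsymbol\theta_k}(\mathbf e)\ge\mathbb E\,e^{\lambda\min_kX_k-\lambda^2/2}\ge\mathbb E\,e^{\lambda\min_{k\ge1}N_k-\lambda^2/2}.$$

The right side equals $m\,\mathbb E\{e^{\lambda N_1-\lambda^2/2}\Phi(-N_1)^t\}=m\Psi_t(r)$.

For the regular simplex, the terms in $N_1,\dots,N_m$ vanish and the common term factors out, so the first inequality is an equality. Moreover, $\boldsymbol\theta_k^\top\boldsymbol\theta_l=-r^2/t$ for $k\ne l$. The $X_k$ are then independent, so the second inequality is an equality as well.

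**Sufficiency.** Fix $\tau$ with $1-p<\tau<\Psi_t(r)$. Draw independent standard Gaussian vectors $\mathbf e_1,\dots,\mathbf e_n$, and let $\mathbf y_j=\mathbf f(\mathbf e_j)$. Call a set $S\subseteq[n]$ *plausible* if

$$\frac1n\sum_{j\notin S}\ell_{\boldsymbol\theta}(\mathbf e_j)\le\tau\quad\text{for some }\|\boldsymbol\theta\|\le r.$$

Return the point of least norm in the intersection of the sets $\operatorname{conv}\{\mathbf y_j:j\in S\}$ over all plausible $S$. If the intersection is empty, return $\mathbf 0$.

The functions $\min_k\ell_{\boldsymbol\theta_k}(\mathbf z)$ depend continuously on a compact set of parameters, and they are dominated by the Gaussian-integrable function $e^{r\|\mathbf z\|}$. By the uniform law of large numbers and (10), with probability tending to $1$ as $n\to\infty$,

$$\frac1n\sum_{j=1}^n\min_k\ell_{\boldsymbol\theta_k}(\mathbf e_j)>m\tau$$

holds simultaneously for all $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m$ of norm at most $r$. This event does not involve $\mathbf f$. On it, any $m$ plausible sets share an index. Otherwise their complements would cover $[n]$, and the displayed average would be at most $m\tau$ for the corresponding $\boldsymbol\theta_k$. Helly's theorem in $\mathbb R^t$ then shows that the intersection is nonempty.

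Next, the variable $\frac1n\sum_j\ell_{\mathbf x}(\mathbf e_j)\mathbf 1_{\mathbf y_j\notin A}$ has mean at most $1-p$ and variance at most $e^{r^2}/n$. So the set $\{j:\mathbf y_j\in A\}$ is plausible with probability tending to $1$, uniformly in $\mathbf f,\mathbf x$ and $A$. When both events occur, the returned point lies in $A$ by convexity. A finite $n$ therefore achieves probability $P$.

**Necessity.** Suppose that $1-p\ge\Psi_t(r)$. Since $d\ge t$, we can take $\boldsymbol\theta_1,\dots,\boldsymbol\theta_m\in\mathbb R^d$ to be the regular simplex above. Let $\mathbf q_1,\dots,\mathbf q_m\in\mathbb R^t$ be affinely independent. Define $\mathbf f(\mathbf z)=\mathbf q_k$, where $k$ is the least index minimizing $\boldsymbol\theta_k^\top\mathbf z$. Let $A^{(k)}=\operatorname{conv}\{\mathbf q_l:l\ne k\}$.

By symmetry, each cone $\{\mathbf f=\mathbf q_k\}$ has standard Gaussian measure $1/m$, and

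$$\mathbb P\{\mathbf f(\boldsymbol\theta_k+\mathbf e)\notin A^{(k)}\}=\mathbb E\{\ell_{\boldsymbol\theta_k}(\mathbf e)\mathbf 1_{\mathbf f(\mathbf e)=\mathbf q_k}\}=\frac1m\,\mathbb E\min_l\ell_{\boldsymbol\theta_l}(\mathbf e)=\Psi_t(r).$$

The hypothesis thus holds at each $\mathbf x=\boldsymbol\theta_k$ with region $A^{(k)}$. Certifying $r$ would require $\mathbb P\{\mathbf g(\mathbf 0)\in A^{(k)}\}\ge P$ for all $k$. The $t+1$ facets $A^{(k)}$ have no common point, so these probabilities sum to at most $t$. This contradicts $P>t/(t+1)$. ∎
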